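# What Does an Unknown Tree Decomposition Cost in High-Dimensional Bayesian Optimisation?

Claude

*Autonomous unpublished manuscript*

## Abstract

Additive models on trees are a standard way to scale Bayesian optimisation (BO) to many dimensions, but the tree is rarely known. The regret bound of Ziomek and Bou-Ammar (2023) for randomly drawn trees contains a mismatch term that makes it superlinear in the horizon $T$ in the worst case. General results on kernel bandits and sparse linear bandits avoid this term and give regret $\tilde O(d^{3/2}\sqrt T)$ in $d$ dimensions. We improve that rate by a power of $d$. For squared exponential components on an unknown tree, we prove a bound of $\tilde O(d^{17/12}\sqrt T)$. When each variable takes a fixed number of values, we prove $\tilde O(d\sqrt T)$, which is optimal up to logarithms even for a known decomposition. Neither result restricts the degrees of the tree or assumes a minimum interaction strength. The results are statistical: our algorithm is not computationally efficient.

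## 1. Introduction

Decomposition methods model a black-box function as a sum of low-dimensional components (Kandasamy et al., 2015; Rolland et al., 2018). Pairwise components arranged in a tree are particularly convenient, because their sum can be maximised by message passing (Han et al., 2021). In practice, the optimiser must work without being told the tree.

Ziomek and Bou-Ammar (2023) proposed drawing a fresh tree in every round, independently of the data. Their main result, Theorem 4.1 of that paper, bounds the cumulative regret by

$$O\Big(\sqrt{T\gamma_T}\,\Big(B+\sqrt{\ln(1/\delta)+\gamma_T}+\sum_{t=1}^T\epsilon_t\Big)\Big).$$

Here $\gamma_T$ is the maximum information gain, $B$ is a norm bound, and $\epsilon_t$ is the uniform distance from the black-box to the model used in round $t$. A random tree contains a given edge with probability at most $2/d$. So even when the black-box is exactly tree-structured, $\sum_t\epsilon_t$ can grow linearly, and the bound is then of order at least $T^{3/2}$.

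Sublinear regret follows from general results if one models all $\binom d2$ pairs. Both kernel elimination methods and sparse linear bandit methods then give $\tilde O(d^{3/2}\sqrt T)$, as we explain in Section 5. To our knowledge, this is the best $\sqrt T$ guarantee in the literature for an arbitrary unknown tree. The standard lower bound is $\Omega(d\sqrt T)$.

**Contributions:** We show that the exponent $3/2$ is not optimal. We obtain $\tilde O(d^{17/12}\sqrt T)$ for squared exponential components, which is the setting of Ziomek and Bou-Ammar. For discrete variables with a fixed number of values we obtain $\tilde O(d\sqrt T)$, so ignorance of the tree costs only logarithmic factors. If the black-box is not tree-structured, our algorithm pays for its distance to the *best* tree model, and does not need to know that distance. The main idea is to separate fitting a surrogate from checking it, since checking turns out to be much cheaper than uniform confidence bounds suggest.

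## 2. Background

### 2.1 Bayesian Optimisation

In round $t=1,\dots,T$, the optimiser selects $x_t\in\mathcal X$ and observes $f(x_t)$ plus independent standard Gaussian noise. We write

$$\Delta_f(x)=\sup f-f(x),\qquad R_T=\sum_{t=1}^T\Delta_f(x_t).$$

Throughout, $d,T\ge2$ and $\delta\in(0,1/2]$.

### 2.2 Tree-Based Decompositions

**Definition 2.1.** *A decomposition $g$ is tree-based if it consists of singletons and pairs from $[d]$, and the pairs form a forest. A function follows $g$ if $f(x)=\sum_{c\in g}f_c(x_c)$.*

We study two classes. Each consists of functions with $\|f\|_\infty\le1$ that follow some tree-based decomposition, which is not revealed.

**Squared exponential components:** In $\mathcal F_{\rm SE}$, the domain is $[0,1]^d$. Each $f_c$ has norm at most $B\ge1$ in the reproducing kernel Hilbert space of a squared exponential kernel whose length scales are at least $\ell$.

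**Discrete variables:** In $\mathcal F_K$, the domain is $[K]^d$ and the components are arbitrary.

The unit normalisations are harmless. If $\|f\|_\infty\le B$ and the noise level is $\sigma$, one divides the observations by $\max(B,\sigma)$ and adds independent noise. Regret bounds are then multiplied by $\max(B,\sigma)$.

The symbols $\lesssim$ and $\tilde O$ hide a fixed power of the logarithm of the parameters $B,K,d,T,1/\delta$, and a constant depending only on $\ell$. All hidden factors can be read off the proofs, so the algorithm may use them as thresholds.

## 3. Misleading Surrogates

This section gives intuition and is not used in the proofs.

### 3.1 A Hidden Hub

To keep regret small, an optimiser that has reached accuracy $\eta$ should query points that are $O(\eta)$-optimal. Suppose that half of the variables are switches, and that at most one switch is on at any such point. For small $\eta$, a path of three-valued variables can enforce this. Let the other variables be free signs, and suppose the error of our surrogate is

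$$h(x)=\frac{\eta}{d}\,\mathbf 1[\text{switch } i\text{ is on}]\sum_j\sigma_jx_j,$$

for an unknown switch $i$ and unknown signs $\sigma_j$.

The maximum of $h$ has order $\eta$, so it matters. Yet under any fixed distribution on near-optimal points, some choice of $(i,\sigma)$ has $\mathbb Eh^2=O(\eta^2/d^2)$. Least squares over trees guarantees $\mathbb Eh^2\lesssim d/n$ after $n$ queries. This excludes $h$ only when $n$ reaches $d^3/\eta^2$, which corresponds to regret $d^{3/2}\sqrt T$.

### 3.2 Where Is the Loss?

Freeze the signs at random values and cycle through the switches. Switch $i$ now shows an effect of order $\eta/\sqrt d$, which is visible after about $d^2/\eta^2$ queries in total. We can therefore locate the failure long before we could exclude it by regression, and then direct the next regression at it.

A general proof must handle many hubs at once, inside the near-optimal set of an arbitrary tree function. On a continuous domain there are also too many switch positions to cycle through, and a different test is needed.

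## 4. Decompositions With Certificates

**Theorem 4.1.** *Let $(\mathcal F,\Gamma)$ be either $(\mathcal F_{\rm SE},\,d^{17/12})$ or $(\mathcal F_K,\,K^9d)$. Algorithm 1, given only $d,T,\delta$ and the parameters of the class, has the following guarantees.*

*(a) For every $f\in\mathcal F$, with probability at least $1-\delta$,*
$$R_T=\tilde O\big(\Gamma\sqrt T\big).$$

*(b) For any bounded $f$, let $\epsilon=\inf_{f'\in\mathcal F}\|f-f'\|_\infty$. With $\delta=1/T$,*
$$\mathbb ER_T=\tilde O\big(\Gamma(\sqrt T+\epsilon T)\big).$$

*Proof (Sketch).* The algorithm keeps a set of candidate functions. In each phase it picks one of them and shrinks the set until all survivors nearly agree on that candidate's near-optimal points. Theorem 4.4 below achieves this using only near-optimal queries. Part (b) follows by a change of measure within each phase. The full proof is in Appendix A.1. ∎

In the theorem of Ziomek and Bou-Ammar, the approximant of round $t$ has norm at most $B$ for a normalised kernel. For any scheme that proposes trees, the rescaling of Section 2.2 therefore gives $\epsilon\le\min_t\epsilon_t$. For a tree-structured black-box in our class, $\epsilon=0$.

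**Corollary 4.2.** *For fixed $K\ge2$ and $T\ge d^2$, the minimax expected regret over $\mathcal F_K$ is $d\sqrt T$ up to logarithmic factors.*

The lower bound is the classical one for linear bandits; see Appendix A.2.

### 4.1 Analysing a Single Phase

We first pass to a finite model. Let $A$ be a set of size $K$, and let $\varphi:A\to\mathbb R^r$ have first coordinate $1$. For $x\in A^d$, put $\Phi(x)=(\varphi(x_1),\dots,\varphi(x_d))$. A symmetric $dr\times dr$ matrix $\theta$ with zero diagonal blocks defines the function

$$\theta(x)=\tfrac12\Phi(x)^{\mathsf T}\theta\,\Phi(x).$$

Call $\theta$ a *tree matrix* if its nonzero blocks lie on the edges of a tree on $[d]$.

**Proposition 4.3.** *Let $\zeta=\delta/(2T^2)$. For either class there are a grid $A^d\subseteq\mathcal X$, a map $\varphi$, and a set $\mathcal N$ of tree matrices, whose functions are bounded by $1$, with $\log|\mathcal N|\lesssim r^2d$. Every $f\in\mathcal F$ is within $\zeta$ of a member of $\mathcal N$ on the grid, and its maximum on the grid is within $\zeta$ of its maximum on $\mathcal X$. For $\mathcal F_K$ we have $r=K$. For $\mathcal F_{\rm SE}$, both $r$ and $\log K$ are $O(\log(BdT/\delta))$.*

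This is proved in Appendix A.3. The next result is the core of the paper.

**Theorem 4.4.** *Let $\bar f\in\mathcal N$ and $\eta>0$, and let $n\in[4d,T]$ be a power of two. Put*
$$S=\{x\in A^d:\Delta_{\bar f}(x)\le\eta\},\qquad S^+=\{x\in A^d:\Delta_{\bar f}(x)\le7\eta\}.$$
*There is a procedure that makes $\tilde O(n)$ queries, all in $S^+$, and returns $\mathcal C\subseteq\mathcal N$. If the black-box $f$ belongs to $\mathcal N$, then with probability at least $1-\delta/(2T)$ we have $f\in\mathcal C$ and*
$$\max_{f',f''\in\mathcal C}\ \max_{x\in S}|f'(x)-f''(x)|\le\bar\Gamma/\sqrt n,$$
*where $\bar\Gamma$ is a known number with $d\le\bar\Gamma\lesssim\Gamma$.*

*Proof (Sketch).* A balanced decomposition of the tree of $\bar f$ expresses each point through local deviations from a maximiser. The error of a candidate becomes a sum over single deviations and pairs of deviations. Only $\tilde O(d)$ pairs contribute, although we do not know which.

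We control these terms by a family of quadratic forms. We fit a surrogate, test which forms are small on its error, retire those, and refit on the rest. Logarithmically many repetitions suffice. For discrete variables, the test freezes a random configuration as in Section 3.2.

In the continuous case, we split each pair term at a spectral threshold $\lambda$ and treat separately the part of the interaction graph with minimum degree above $a$. This gives a squared error of order

$$\frac1n\Big(\frac{d^3}{a}+\frac{d^3}{\sqrt\lambda}+a\sqrt\lambda\,d^{5/2}\Big),$$

which is of order $d^{17/6}/n$ at $a=\sqrt\lambda=d^{1/6}$. Appendices B and C contain the full proof. ∎

### 4.2 Algorithm: Certified Tree Elimination

**Algorithm 1.** Set $\mathcal C_0=\mathcal N$. For $j=0,1,\dots$, until $T$ queries have been made:

1. Set $\eta_j=4\cdot16^{-j}$. Let $n_j$ be the least power of two that is at least $(64\bar\Gamma/\eta_j)^2$.
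2. Choose any $\bar f_j\in\mathcal C_j$.
3. If $n_j>T$, query a maximiser of $\bar f_j$ in all remaining rounds.
4. Otherwise, run the procedure of Theorem 4.4 with $(\bar f_j,\eta_j,n_j)$ to obtain $\mathcal C$.
5. Set $\mathcal C_{j+1}=\mathcal C_j\cap\mathcal C$, or keep $\mathcal C_j$ if the intersection is empty.

The tree of $\bar f_j$ serves only to organise the queries. It never has to equal the true tree.

## 5. Related Work

**Decomposition methods** were developed by Kandasamy et al. (2015), Rolland et al. (2018) and Han et al. (2021), who select an unknown decomposition by likelihood. The closest work to ours is Ziomek and Bou-Ammar (2023), from which we take the adversarial choice of decomposition and the uniform notion of mismatch.

**Kernel elimination methods** achieve $\tilde O(\sqrt{T\gamma_T\log|\mathcal X|})$ on finite domains, apart from the dependence on the norm (Camilleri et al., 2021; Li and Scarlett, 2022). Ma and Scarlett (2026) give general lower bounds of order $\sqrt{T\gamma_T}$ up to logarithms. In our problem $\log|\mathcal X|$ has order at least $d$ and cannot be neglected. The kernel with all pairs has $\gamma_T=\tilde O(d^2)$, which yields $\tilde O(d^{3/2}\sqrt T)$.

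The estimate $\gamma_T=O(d\log^3T)$ stated by Ziomek and Bou-Ammar for pairwise kernels cannot be applied to the kernel with all pairs. That kernel has $\binom d2$ eigenvalues of inverse polynomial size, so $\gamma_T=\Omega(d^2)$ once $T$ exceeds a fixed power of $d$.

**Sparse linear bandits** with $D$ features and sparsity $s$ admit regret $\tilde O(\sqrt{sDT})$ (Abbasi-Yadkori et al., 2012). Here $s=\tilde O(d)$ and $D=\tilde O(d^2)$, which again gives $\tilde O(d^{3/2}\sqrt T)$. Explore-then-commit methods obtain a milder dependence on dimension with a $T^{2/3}$ rate (Hao et al., 2020; Agarwal et al., 2024), and can be preferable at short horizons.

**Misspecified kernel bandits** were analysed by Bogunovic and Krause (2021). Maran and Szepesvári (2026) reduce the factor multiplying $\epsilon T$ for several families of known kernels. Our improvement concerns the $\sqrt T$ term, and we do not claim that the factor multiplying $\epsilon T$ in Theorem 4.1(b) is competitive with theirs.

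**Testing and design** supply our tools.

- The loop that fits on a mixture, tests, and retires half of the tasks comes from collaborative PAC learning (Blum et al., 2017).
- That a residual's norm is cheaper to estimate than the residual is well known (Ingster et al., 2010; Kong and Valiant, 2018).
- Frozen random signs are the sketch of Alon et al. (1999). Trading the number of sketches against their precision follows an idea of Levin (1987).
- Our designs use the argument of Kiefer and Wolfowitz (1960), and Lemma B.2 is a version of the estimator of Camilleri et al. (2021).

## 6. Discussion & Future Work

For discrete variables with a fixed number of values, an unknown tree of any degree costs only logarithmic factors in minimax regret. For squared exponential components we have lowered the exponent of $d$ from $3/2$ to $17/12$, but we have not determined it: the lower bound has exponent $1$. We have also made no attempt to optimise the factor $K^9$.

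Unlike the method of Ziomek and Bou-Ammar, our algorithm searches exponentially large sets, and we make no empirical claims for it. Whether these rates are attainable in polynomial time remains open.

## A. Proofs of Theoretical Results

### A.1 Proof of Theorem 4.1

Put $\epsilon'=\epsilon+2\zeta$. Proposition 4.3 gives $f_0\in\mathcal N$ within $\epsilon'$ of $f$ on the grid, with

$$R_T\le\sum_t\Delta_{f_0}(x_t)+3\epsilon'T.$$

There are $O(\log T)$ phases, and at most $T$ of them reach step 4. The length of phase $j$ has a deterministic bound $T_j\le T$ with $T_j\lesssim\Gamma^2/\eta_j^2$.

Say that a completed phase *fails* if its output violates the conclusion of Theorem 4.4 for $f_0$. Given the past, the laws of phase $j$ under $f$ and $f_0$ have Kullback–Leibler divergence at most $T_j\epsilon'^2/2$. By Pinsker's inequality, the phase fails with probability at most

$$p_j=\delta/(2T)+\epsilon'\sqrt{T_j}/2.$$

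Suppose no phase before $j$ fails. Then $f_0\in\mathcal C_j$, and we claim that for all $f',f''\in\mathcal C_j$,

$$\Delta_{f'}(x)\le8\eta_j\quad\Longrightarrow\quad\Delta_{f''}(x)\le\Delta_{f'}(x)+\eta_j/2.\tag{1}$$

For $j=0$ this holds because all gaps are at most $2$. For the inductive step, take $f',f''\in\mathcal C_{j+1}$ and $x$ with $\Delta_{f'}(x)\le8\eta_{j+1}=\eta_j/2$. By (1), both $x$ and any maximiser of $f''$ have $\bar f_j$-gap at most $\eta_j$. At these points $|f'-f''|\le\eta_j/64$. Hence $\Delta_{f''}(x)\le\Delta_{f'}(x)+\eta_j/32$, which is (1) for $j+1$.

Every query in a phase $i\ge j$ has $\bar f_i$-gap at most $7\eta_j$, and $\bar f_i\in\mathcal C_j$. By (1), its $f_0$-gap is at most $8\eta_j$, whether or not any phase from $j$ onwards fails.

If no phase fails, then

$$\sum_t\Delta_{f_0}(x_t)\le\sum_j8\eta_j\sqrt{T_jT}\lesssim\Gamma\sqrt T.$$

When $\epsilon=0$ we have $\sum_jp_j\le\delta$, which proves (a). In general, a first failure in phase $j$ adds at most $8\eta_jT$. With $\delta=1/T$, the expected addition is at most $\sum_j8p_j\eta_jT\lesssim1+\Gamma\epsilon'T$. This proves (b). ∎

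### A.2 Proof of Corollary 4.2

The upper bound is Theorem 4.1(b). Theorem 24.1 of Lattimore and Szepesvári (2020) states the following. On $[-1,1]^d$ with unit Gaussian noise, every policy has expected regret at least $e^{-2}d\sqrt T/8$ for some linear reward with coefficients $c_i\in\{\pm T^{-1/2}\}$.

Take $\chi:[K]\to[-1,1]$ attaining both endpoints. For $T\ge d^2$, the functions $\sum_ic_i\chi(x_i)$ belong to $\mathcal F_K$, and a policy for them induces a linear bandit policy with the same regret. ∎

The same lower bound holds for $\mathcal F_{\rm SE}$ when $T$ also exceeds a constant depending on $\ell$. For this, let $k$ be the one-dimensional kernel with length scale $\ell$, and let $\chi$ be $k(\cdot,1)-k(\cdot,0)$ divided by its maximum on $[0,1]$.

### A.3 Proof of Proposition 4.3

For $\mathcal F_K$, let $\varphi$ list a basis of all functions on $[K]$.

For $\mathcal F_{\rm SE}$, the reproducing property gives, for every multi-index $\alpha$,

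$$|\partial^\alpha f_c|\le B\ell^{-|\alpha|}\prod_i\sqrt{(2\alpha_i-1)!!}\le B(\sqrt2/\ell)^{|\alpha|}\sqrt{\alpha!}.$$

In at most two variables, $\alpha!\ge|\alpha|!/2^{|\alpha|}$. So the Taylor polynomial of $f_c$ of degree less than $r$ has error at most $(r+1)B(2/\ell)^r/\sqrt{r!}$. There are at most $2d$ components, and some $r=O(\log(Bd/\zeta))$ makes the total error at most $\zeta/3$. Dividing the approximant by $1+\zeta/3$ makes it bounded by $1$, at a further cost of $\zeta/3$.

Take $\varphi(t)=(1,t,\dots,t^{r-1})$. By the bound on first derivatives, a uniform grid with $K=O(Bd/\zeta)$ points per coordinate loses at most $\zeta$ in the maximum.

In both cases, extend the forest to a spanning tree and absorb each singleton component into an incident edge. For each of the $d^{d-2}$ trees, the resulting function space has dimension at most $r^2d$. Its unit ball in the uniform norm has a $\zeta/3$-net of size at most $(9/\zeta)^{r^2d}$. Let $\mathcal N$ contain one tree matrix for each member of these nets. ∎

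## B. Procedures for Certifying Bounds

Fix $\bar f,\eta,n$ as in Theorem 4.4, and assume $f\in\mathcal N$.

**Forms:** A *form* is a positive semidefinite quadratic form, and $\preceq$ is the usual order on forms. Write $\operatorname{tr}(P/Q)=\operatorname{tr}(Q^+P)$ if $\ker Q\subseteq\ker P$, and $\infty$ otherwise. This quantity is linear in $P$ and decreasing in $Q$, and $P\preceq\operatorname{tr}(P/Q)\,Q$. The parallel sum (Anderson and Duffin, 1969) is the form

$$(P:Q)(\theta)=\min_{\theta_1+\theta_2=\theta}\{P(\theta_1)+Q(\theta_2)\}.$$

It is at most $P$, at most $Q$, and monotone in both. Also $cP:cQ=c(P:Q)$.

**Affordability:** A form $Q$ is *affordable* if there is a distribution $p$ on $S^+$ with $Q(\theta)\lesssim\mathbb E_{x\sim p}\theta(x)^2$ for all $\theta$. For a family of forms, the hidden factor is always uniform. By mixing distributions, averages of affordable forms are affordable, and so are sums of $\tilde O(1)$ of them.

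**Certification:** A bound on $h$ can be *certified* if $\tilde O(n)$ queries in $S^+$ suffice to produce $\mathcal C\subseteq\mathcal N$ such that, with high probability, $f\in\mathcal C$ and the bound holds for every $h=f'-f''$ with $f',f''\in\mathcal C$. By intersecting the sets, we can certify $\tilde O(1)$ bounds together.

"With high probability" means a failure probability small enough that all calls together fail with probability at most $\delta/(2T)$. This costs only logarithmic factors. In particular, if an estimate lies in a given interval with probability at least $3/4$, the median of $O(\log(1/\delta'))$ independent copies does so with probability at least $1-\delta'$. Every call uses fresh queries.

**Lemma B.1 (Design).** *Let $P_b^y$ be forms indexed by $b$ and $y$ in finite sets, and let $w_b>0$. There is a distribution on $y$ such that the averages $\bar P_b=\mathbb EP_b^y$ satisfy, for every $y$,*

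$$\sum_bw_b\operatorname{tr}(P_b^y/\bar P_b)\le\sum_bw_b\operatorname{rank}\Big(\sum_{y'}P_b^{y'}\Big).$$

*Proof.* Maximise $\sum_bw_b\log\det\bar P_b$, taking the $b$-th determinant on the range of $\sum_{y'}P_b^{y'}$. At the maximum, the derivative towards the point mass at $y$ is nonpositive. This is the stated inequality. ∎

Weights equal $1$ unless we specify them.

**Lemma B.2 (Linear functionals).** *Let $\Sigma$ be affordable. Let $\mathcal L$ be a set of linear functionals with $\log|\mathcal L|\lesssim d$ and $L^2\preceq\alpha_L\Sigma$ for each $L\in\mathcal L$. One can certify $L(h)^2\lesssim\alpha_L\log(2|\mathcal L|)/n$ for all $L\in\mathcal L$.*

*Proof.* Let $p$ witness affordability. Let the vector $e(x)$ list an orthonormal basis, in $L^2(p)$, of the functions $\theta(\cdot)$. Forms dominated by a multiple of $\Sigma$ depend only on coefficients in this basis, and $L$ has squared norm $\lesssim\alpha_L$.

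Query $x\sim p$ and observe $y$. For any $f'\in\mathcal N\cup\{0\}$, the vector

$$(y-f'(x))\,e(x)\tag{2}$$

is unbiased for the coefficients of $f-f'$, and its second moment is at most $5I$.

Take $f'=0$ and use $k=O(\log(|\mathcal L|T/\delta))$ groups of $\lceil n/k\rceil$ queries. The median of the group means estimates every $L(f)$ with squared error $\lesssim\alpha_Lk/n$. Keep the candidates consistent with all these estimates. ∎

**Definition B.3.** *A test family consists of forms $Q_s$, $s\in\mathcal I$, with $\log|\mathcal I|\lesssim1$, and a set $\mathcal I(x)\subseteq\mathcal I$ of active tests for each $x\in S$. Every test is active somewhere, and $\sum_{s\in\mathcal I(x)}Q_s$ is affordable for each $x$.*

*A tester with noise levels $\nu_s$ takes any $f'\in\mathcal N$, makes $\tilde O(n)$ queries in $S^+$, and with high probability returns numbers $q_s$ such that*
$$Q_s(f-f')\le q_s\lesssim Q_s(f-f')+\nu_s\quad\text{for all }s.$$

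**Lemma B.4 (Fit, test and retire).** *Given a test family and a tester, one can certify*

$$\sum_{s\in\mathcal I(x)}Q_s(h)\lesssim\frac{r^2d}{n}+\sum_{s\in\mathcal I(x)}\nu_s\qquad\text{for all }x\in S.$$

*Proof.* Let $\mathcal U$ be the set of unretired tests, initially $\mathcal I$. Apply Lemma B.1 to the scalars $\mathbf 1[s\in\mathcal I(x)]$. It gives a distribution on $S$ under which $s$ is active with probability $\mu_s$, where

$$\sum_{s\in\mathcal U\cap\mathcal I(x)}1/\mu_s\le|\mathcal U|\qquad\text{for all }x\in S.\tag{3}$$

The form $\sum_{s\in\mathcal U}\mu_sQ_s$ is an average of affordable forms. Draw $n$ queries from a distribution $p$ witnessing its affordability, and let $\hat f$ be a least-squares fit in $\mathcal N$.

By the Gaussian Chernoff bound, a fixed $f'$ fits at least as well as $f$ with probability at most

$$\big(\mathbb E_pe^{-(f-f')^2/8}\big)^n\le e^{-n\mathbb E_p(f-f')^2/16}.$$

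A union bound over $\mathcal N$ gives $\sum_{s\in\mathcal U}\mu_sQ_s(f-\hat f)\le E$ for a known $E\lesssim r^2d/n$. Hence at least half of the tests in $\mathcal U$ satisfy

$$Q_s(f-\hat f)\le e_s:=\frac{2E}{|\mathcal U|\mu_s}.$$

Run the tester on $\hat f$, and let $\kappa\lesssim1$ be its hidden factor. Retire each $s\in\mathcal U$ with $q_s\le\kappa(e_s+\nu_s)$. For each such $s$, require candidates $f'$ to satisfy $Q_s(f'-\hat f)\le\kappa(e_s+\nu_s)$. The true $f$ meets these requirements, and at least half of $\mathcal U$ is retired.

After $\lfloor\log_2|\mathcal I|\rfloor+1$ repetitions every test is retired. The difference $h$ of two surviving candidates has $Q_s(h)\le4\kappa(e_s+\nu_s)$, with $e_s$ taken from the repetition that retired $s$. By (3), each repetition contributes at most $2E$ to $\sum_{s\in\mathcal I(x)}e_s$. ∎

**Lemma B.5 (Two-sample tester).** *Let $\Sigma$ be affordable. If a test family satisfies $Q_s\preceq t_s\Sigma$ and $\operatorname{tr}(Q_s/\Sigma)\le D_s$, then it has a tester with $\nu_s=\sqrt{t_sD_s}/n$.*

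*Proof.* Use the coordinates of Lemma B.2. There $\|Q_s\|_{\rm op}\lesssim t_s$ and $\operatorname{tr}Q_s\lesssim D_s$, so $\|Q_s\|_F\lesssim n\nu_s$.

Let $h=f-f'$, and let $\hat h_1,\hat h_2$ be independent averages of $n$ copies of (2). The statistic $\hat h_1^{\mathsf T}Q_s\hat h_2$ has mean $Q_s(h)$ and variance at most

$$\frac{10\|Q_sh\|^2}{n}+\frac{25\|Q_s\|_F^2}{n^2}\lesssim Q_s(h)\nu_s+\nu_s^2.$$

By Chebyshev's inequality and medians, we can estimate every $Q_s(h)$ to within $Q_s(h)/2+\kappa\nu_s$, for a known $\kappa\lesssim1$. Add $\kappa\nu_s$ to the estimate and double the result. ∎

## C. Proof of Theorem 4.4

We must certify $h(x)^2\lesssim\Gamma^2/n$ for all $x\in S$.

### C.1 Expanding Around the Reference Function

Bodlaender and Hagerup (1998) show that a graph on $d$ vertices with treewidth $k$ has a rooted binary tree decomposition of width at most $3k+2$ and depth $O(\log d)$. Apply this to the tree of $\bar f$. We obtain a rooted binary tree of *nodes*, with $\Lambda=O(\log d)$ levels and bags $V_u\subseteq[d]$ of size at most $6$. Each edge of the tree of $\bar f$ lies in a bag, and the nodes whose bags contain a given variable form a connected set.

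Write $v<u$ if $v$ is a proper descendant of $u$. Let $N_u$ be the set of variables whose highest bag is $V_u$, and let $C_u=\bigcup_{v\le u}N_v$. Delete the nodes with $C_u=\emptyset$, whose bags are redundant. Incomparable nodes have disjoint sets $C_u$, and each variable lies in at most $\Lambda$ of these sets. Thus there are at most $\Lambda d$ nodes, and $\sum_{v\le u}|C_v|\le\Lambda|C_u|$.

From now on, a *pair* means two incomparable nodes $v,w$, and $v\vee w$ is their lowest common ancestor. Label the children of each node left and right.

Write $\bar f=\sum_u\bar f_u(x_{V_u})$. With $c$ ranging over the children of $u$, define

$$m_u=\max_{x_{N_u}}\Big(\bar f_u+\sum_cm_c\Big),\qquad\Delta_u=m_u-\bar f_u-\sum_cm_c.$$

Each $\Delta_u$ is nonnegative and depends only on $x_{V_u}$. For each value of $x_{V_u\setminus N_u}$, fix a *default* value of $x_{N_u}$ that makes $\Delta_u=0$. Telescoping gives $\Delta_{\bar f}=\sum_u\Delta_u$.

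For a set $U$ of nodes closed under taking ancestors, define $x^U$ as follows. Keep $x$ on $N_u$ for $u\in U$, and fill in all other variables by defaults from the top down. Then $\Delta_{\bar f}(x^U)\le\Delta_{\bar f}(x)$, and $x^\circ=x^\emptyset$ does not depend on $x$.

Adding a node $v$ to $U$ changes only variables in $C_v$. Their values before and after the change are determined by $x_{V_v}$. So the change $\psi_v(x)$ in $\Phi(x^U)$ is supported on $C_v$ and depends only on $x_{V_v}$. Expanding the quadratic gives

$$\theta(x^U)=\theta(x^\circ)+\sum_{v\in U}L_v^x(\theta)+\sum_{\text{pairs }\{v,w\}\subseteq U}L_{vw}^x(\theta),\tag{4}$$

where

$$L_v^x(\theta)=\psi_v(x)^{\mathsf T}\theta\Big(\Phi(x^\circ)+\sum_{u>v}\psi_u(x)+\tfrac12\psi_v(x)\Big),\qquad L_{vw}^x(\theta)=\psi_v(x)^{\mathsf T}\theta\,\psi_w(x).$$

Taking $U$ to be all nodes gives $\theta(x)$. Lemma B.2 certifies $h(x^\circ)^2\lesssim1/n$, so it remains to bound the single terms and the pair terms. Note that $L_v^x$ depends only on the bags of $v$ and its ancestors. It therefore ranges over at most $K^{6\Lambda}$ functionals.

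**Lemma C.1.** *For every $x\in S^+$, the form $\sum_v(L_v^x)^2+\sum_{\{v,w\}}(L_{vw}^x)^2$ is affordable.*

*Proof.* Suppose $U$ is determined by independent fair signs. By Parseval's identity, any sum of squares of distinct Fourier coefficients of $\theta(x^U)$ is at most $\mathbb E\theta(x^U)^2$, and is therefore affordable.

For the pairs, fix depths $j<k,l$. Let $U$ contain all nodes of depth at most $j$. In the left subtree of each depth-$j$ node, include the nodes of depth less than $k$, and include a node $v$ of depth $k$ exactly when its sign $\tau_v$ is $1$. Do the same in the right subtrees with $l$ in place of $k$. By (4), the coefficient of $\tau_v\tau_w$ is $L_{vw}^x/4$. Every pair is covered by one of at most $\Lambda^3$ choices of depths.

For the single terms, fix $k$. Include all nodes of depth less than $k$, and each node $v$ of depth $k$ exactly when $\tau_v=1$. Put $c_w=\Pr(w\in U)$. The coefficient of $\tau_v$ is $\frac12(L_v^x+\sum_jM_{v,j})$, where $M_{v,j}$ is the sum of $c_wL_{vw}^x$ over pairs with $v\vee w$ at depth $j$.

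Now fix $j<k$, and give each depth-$j$ node $u$ a further sign $\tau_u'$. Remove its right subtree from $U$ when $\tau_u'=-1$. For $v$ in the left subtree of $u$, the coefficient of $\tau_v\tau_u'$ is $M_{v,j}/4$. Together with the mirror construction, this shows that $\sum_vM_{v,j}^2$ is affordable. Apply Cauchy–Schwarz over $j$ and sum over $k$. ∎

### C.2 Contexts and Sparsity

For $x\in S$, let $b_u(x)$ be the least number $2^i\eta/d$, with $i\ge0$ an integer, that is at least $\sum_{v<u}\Delta_v(x)$. The *context* of $x$ at $u$ is $z_u(x)=(x_{V_u},b_u(x))$. There are $\lesssim K^6$ contexts at each node. Let $S_{u,z}$ be the set of points of $S$ with context $z$ at $u$.

**Splicing:** Take $x\in S$ and a set of mutually incomparable nodes. For each such node $u$ and each child $c$ of $u$, overwrite $x$ on $C_c$ by some $y^c\in S_{u,z_u(x)}$.

For $v\le c$ we have $V_v\subseteq C_c\cup V_u$, so the new point agrees with $y^c$ on $V_v$. All other bags keep their values. There are at most $d$ chosen nodes, so $\sum_ub_u(x)\le2\eta+\eta$. The new point thus has gap at most $\eta+2\cdot3\eta$, and lies in $S^+$.

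**Conditional designs:** We will choose a distribution $\pi_{u,z}$ on each nonempty $S_{u,z}$. For $x\in S$ and a node $u$, let $y,y'$ be independent draws from $\pi_{u,z_u(x)}$. For $v<u$, put

$$\beta_{u,v}^x=\operatorname{tr}\big(\psi_v(x)\psi_v(x)^{\mathsf T}\big/\,\mathbb E\psi_v(y)\psi_v(y)^{\mathsf T}\big).$$

For an ordered pair with $v\vee w=u$, put

$$R_{vw}^x(\theta)=\mathbb E\big(\psi_v(x)^{\mathsf T}\theta\psi_w(y)\big)^2,\qquad P_{vw}^x(\theta)=\mathbb E\big(\psi_v(y')^{\mathsf T}\theta\psi_w(y)\big)^2.$$

These definitions give

$$(L_{vw}^x)^2\preceq\beta_{u,w}^xR_{vw}^x,\qquad R_{vw}^x\preceq\beta_{u,v}^xP_{vw}^x.\tag{5}$$

The form $P_{vw}^x$ depends on $x$ only through $z_u(x)$. Both $R_{vw}^x$ and $\beta_{u,v}^x$ depend on $x$ only through $z_u(x)$ and $x_{V_v}$.

Splicing gives the following fact.

$(\ast)$ *Fix the depth of $v\vee w$ and the side on which $v$ lies. There is a random $x'\in S^+$ with $R_{vw}^x=\mathbb E(L_{vw}^{x'})^2$ for all such pairs simultaneously. The same holds for $P_{vw}^x$.*

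For $R$, splice in $y$ on the side of $w$. For $P$, also splice in $y'$ on the side of $v$. By $(\ast)$ and Lemma C.1, the sums of $R_{vw}^x$ and of $P_{vw}^x$ over all ordered pairs are affordable.

**Sparsity:** Let $h$ be a difference of two tree matrices. Let $G_h$ be the graph of pairs $\{v,w\}$ for which an edge of either tree joins $C_v$ to $C_w$. Then $L_{vw}^x(h)=0$ for all other pairs, and $G_h$ has at most $2\Lambda^2d$ edges. This graph appears only in the analysis.

Below we omit the superscript $x$ where no confusion can arise.

### C.3 Squared Exponential Components

Here $r\lesssim1$ and $\log K\lesssim1$. Set $\lambda=d^{1/3}$ and $a=d^{1/6}$.

#### Pair terms

Choose $\pi_{u,z}$ by Lemma B.1 for the matrices $\psi_v(y)\psi_v(y)^{\mathsf T}$, $v<u$. The relevant ranks are at most $r|C_v|$, so

$$\sum_u\sum_{v<u}\beta_{u,v}\lesssim d\qquad(x\in S).\tag{6}$$

Next apply Lemma B.1 to the forms $(L_{vw}^x)^2$, $x\in S^+$, with weights $1/|C_{v\vee w}|$. The ranks are at most $r^2|C_v||C_w|$. Call the averages $\Sigma_{vw}$. Their sum $\Sigma$ is affordable by Lemma C.1, and $\alpha_{vw}=\operatorname{tr}(L_{vw}^2/\Sigma_{vw})$ satisfies

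$$\sum_u\frac1{|C_u|}\sum_{v\vee w=u}\alpha_{vw}\lesssim d,\qquad\text{hence}\qquad\sum_{\{v,w\}}\alpha_{vw}\lesssim d^2.\tag{7}$$

By $(\ast)$ and linearity, (7) also holds for $x\in S$ with $\alpha_{vw}$ replaced by $\operatorname{tr}(R_{vw}/\Sigma_{vw})$ or by $\operatorname{tr}(P_{vw}/\Sigma_{vw})$.

With $u=v\vee w$, define

$$\tilde R_{vw}=R_{vw}:(\lambda\beta_{u,v}\Sigma_{vw}),\qquad\tilde P_{vw}=P_{vw}:(\lambda\Sigma_{vw}).$$

We certify three bounds, each for all $x\in S$.

*First bound.* Let the active tests at $x$ be $s=(u,z_u(x),v,x_{V_v})$ for $v<u$, with $Q_s=\sum_{w:\,v\vee w=u}\tilde R_{vw}$. This is a test family because $\tilde R_{vw}\preceq R_{vw}$.

Lemma B.5 applies with $t_s=\lambda\beta_{u,v}$ and $D_s=\sum_w\operatorname{tr}(R_{vw}/\Sigma_{vw})$. Over the active tests, $\sum t_s\lesssim\lambda d$ and $\sum D_s\lesssim d^2$. By Cauchy–Schwarz and Lemma B.4, we certify

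$$\sum_{(v,w)}\tilde R_{vw}(h)\lesssim\sqrt\lambda\,d^{3/2}/n.\tag{8}$$

*Second bound.* Let the active tests be $s=(u,z_u(x))$, with $Q_s$ the sum of $\tilde P_{vw}$ over unordered pairs with $v\vee w=u$. Lemma B.5 applies with $t_s=\lambda$ and $D_s=\sum\operatorname{tr}(P_{vw}/\Sigma_{vw})$. Over the active tests, the weighted inequality in (7) gives

$$\sum\sqrt{D_s}\le\Big(\sum_u|C_u|\Big)^{1/2}\Big(\sum D_s/|C_u|\Big)^{1/2}\lesssim d.$$

We therefore certify

$$\sum_{\{v,w\}}\tilde P_{vw}(h)\lesssim\sqrt\lambda\,d/n.\tag{9}$$

*Third bound.* For a set $W$ of at most $4\Lambda^2d/a$ nodes, let $L_W=\sum_{\{v,w\}\subseteq W}L_{vw}$. By Cauchy–Schwarz and (7), $L_W^2\preceq\tilde O(d^2)\Sigma$. This functional is determined by $W$ and the values of $x$ on its bags, so the logarithm of the number of such functionals is $\lesssim d/a$. Lemma B.2 certifies

$$L_W(h)^2\lesssim d^3/(an)\qquad\text{for all such }W.\tag{10}$$

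*Combining the bounds.* If $\beta_{u,v}=0$, then $L_{vw}=0$. Otherwise, for any splitting $\theta=\theta_1+\theta_2$,

$$|L_{vw}(\theta)|\le\sqrt{\beta_{u,w}R_{vw}(\theta_1)}+\sqrt{\alpha_{vw}\Sigma_{vw}(\theta_2)}.$$

Apply Cauchy–Schwarz and minimise over splittings. Since (5) implies $\tilde R_{vw}\preceq\beta_{u,v}\tilde P_{vw}$, we get

$$L_{vw}^2\preceq\Big(\beta_{u,w}+\frac{\alpha_{vw}}{\lambda\beta_{u,v}}\Big)\tilde R_{vw}\preceq\beta_{u,w}\tilde R_{vw}+\frac{\alpha_{vw}}\lambda\tilde P_{vw}.\tag{11}$$

Repeatedly delete from $G_h$ a node of current degree at most $a$. The remaining set $W$ has minimum degree above $a$, so $|W|\le4\Lambda^2d/a$. The total contribution of the pairs inside $W$ is bounded by (10).

Order each deleted edge as $(v,w)$, where $w$ is the node whose deletion removed it. Each node occurs at most $a$ times in second position. By (6), the sum of $\beta_{v\vee w,w}$ over these edges is $\lesssim ad$. Now (7)–(9), (11) and Cauchy–Schwarz give

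$$\Big(\sum_{\text{deleted}}|L_{vw}(h)|\Big)^2\lesssim ad\cdot\frac{\sqrt\lambda\,d^{3/2}}n+\frac{d^2}\lambda\cdot\frac{\sqrt\lambda\,d}n.$$

Both terms equal $d^{17/6}/n$, as does the right side of (10).

#### Single terms

Apply Lemma B.1 to $(L_v^x)^2$, $x\in S$. The ranks are at most $r^2|C_v|d$. We obtain averages $\Sigma_v$ with an affordable sum, such that $\alpha_v=\operatorname{tr}(L_v^2/\Sigma_v)$ satisfies $\sum_v\alpha_v\lesssim d^2$.

Let $\mathcal A$ be the set of highest nodes with $|C_u|\le\lambda$. Call $v$ *deep* if $v<u$ for some $u\in\mathcal A$. At most $\Lambda d/\lambda$ nodes have $|C_u|>\lambda$, and every node of $\mathcal A$ is a child of one of them. So there are $\lesssim d/\lambda$ nodes that are not deep, including those of $\mathcal A$. Lemma B.2 and Cauchy–Schwarz certify

$$\Big(\sum_{v\text{ not deep}}|L_v(h)|\Big)^2\lesssim\frac d\lambda\cdot\frac{d^2}n=\frac{d^{8/3}}n.$$

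In the rest of this subsection, sums run over deep $v$, and $u$ is the ancestor of $v$ in $\mathcal A$. Extend the context at $u$ to include the values on the bags of all ancestors of $u$. The logarithm of the number of contexts is still $\lesssim1$. Among points $y\in S$ with extended context $z$,

$$L_v^y(\theta)=\psi_v(y)^{\mathsf T}\theta\xi_z+I_v^y(\theta).\tag{12}$$

Here $\xi_z=\Phi(x^\circ)+\sum_{u'\ge u}\psi_{u'}(y)$ is fixed by $z$, and $I_v^y$ involves only the $C_v\times C_u$ blocks of $\theta$. So these functionals span a space of dimension $\lesssim\lambda|C_v|$.

Apply Lemma B.1 to $(L_v^y)^2$, $v<u$, within each extended context. Let $P_v$ be the average for the context of $x$, and put $\beta_v=\operatorname{tr}(L_v^2/P_v)$. Then $\sum_v\beta_v\lesssim\lambda d$. Splicing within extended contexts reproduces $L_v^y$, so $\sum_vP_v$ is affordable by Lemma C.1.

In $L^2$ of this design, project the function $y\mapsto L_v^y(\theta)$ onto the span of the coordinates of $\psi_v(y)$. The squared norms of the projection and the residual give a decomposition $P_v=P_v^\parallel+P_v^\perp$. The first form has rank at most $r|C_v|$. By (12), the second involves only the $C_v\times C_u$ blocks of $\theta$, whatever the context.

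Apply Lemma B.1 once more, to the forms $P_v^\perp$ as $x$ ranges over $S$. It gives averages $\bar P_v^\perp$ with

$$\sum_v\operatorname{tr}(P_v^\perp/\bar P_v^\perp)\lesssim\lambda d.$$

Set $\Sigma_v'=\Sigma_v+\bar P_v^\perp$ and $\tilde P_v=P_v:(\lambda\Sigma_v')$. The sum $\Sigma'=\sum_v\Sigma_v'$ is affordable.

The form $P_v$ vanishes on $\ker\Sigma_v'$, because every $L_v^y$ with $y\in S$ does. Let $p_i$ be its eigenvalues relative to $\Sigma_v'$. Those of $\tilde P_v$ are $p_i\lambda/(p_i+\lambda)\le\min(p_i,\lambda)$. By Weyl's inequalities, the $p_i$ other than the largest $r|C_v|$ sum to at most $\operatorname{tr}(P_v^\perp/\Sigma_v')$. Therefore

$$\sum_v\operatorname{tr}(\tilde P_v/\Sigma_v')\lesssim\lambda d.$$

Use one test for each $u\in\mathcal A$ and each extended context, with $Q_s=\sum_{v<u}\tilde P_v$. Lemma B.5 applies to $\Sigma'$ with $t_s=\lambda$. There are $\lesssim d/\lambda$ active tests, and their $D_s$ sum to $\lesssim\lambda d$. So Lemma B.4 certifies

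$$\sum_v\tilde P_v(h)\lesssim\sqrt\lambda\,d/n.\tag{13}$$

Finally, write $L_v=L_v^-+L_v^+$ by composing $L_v$ with the spectral projections onto $\{p_i\le\lambda\}$ and $\{p_i>\lambda\}$. From $L_v^2\preceq\beta_vP_v$ and $L_v^2\preceq\alpha_v\Sigma_v'$ we obtain

$$(L_v^-)^2\preceq\lambda\beta_v\Sigma_v',\qquad(L_v^+)^2\preceq\frac{2\alpha_v}\lambda\tilde P_v.$$

The functional $L_v^-$ is determined by $L_v$ and the extended context, so the logarithm of the number of these functionals is $\lesssim1$. Lemma B.2 certifies $L_v^-(h)^2\lesssim\lambda\beta_v/n$. With (13) and Cauchy–Schwarz,

$$\Big(\sum_v|L_v(h)|\Big)^2\lesssim d\cdot\frac{\lambda^2d}n+\frac{d^2}\lambda\cdot\frac{\sqrt\lambda\,d}n=\frac{d^{8/3}+d^{17/6}}n.$$

Substituting all the bounds into (4) proves Theorem 4.4 for $\mathcal F_{\rm SE}$.

### C.4 Discrete Variables

Here $r=K$, and we keep track of powers of $K$.

#### Single terms

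The functional $L_v^x$ is a sum of at most $\Lambda+1$ terms, each determined by at most two bags. As $x$ varies, it spans a space of dimension $\lesssim K^{12}$. Lemmas B.1, C.1 and B.2 therefore certify $\sum_vL_v(h)^2\lesssim K^{12}d/n$. Hence

$$\Big(\sum_v|L_v(h)|\Big)^2\lesssim K^{12}d^2/n.$$

#### Pair terms

Choose $\pi_{u,z}$ by Lemma B.1 for $\psi_v(y)\psi_v(y)^{\mathsf T}$, $v<u$, now with weights $|C_v|$. Since $\psi_v$ takes at most $K^6$ values,

$$\sum_u\sum_{v<u}|C_v|\beta_{u,v}\lesssim K^6d.$$

Root the two trees underlying $h$. For each edge of $G_h$, pick a tree edge that witnesses it, and order the pair as $(v,w)$ so that the child variable lies in $C_w$. A variable has at most two parents, and each parent lies in at most $\Lambda$ sets $C_v$. Thus $w$ occurs at most $2\Lambda|C_w|$ times in second position, regardless of the degrees. By (5) and Cauchy–Schwarz,

$$\Big(\sum_{\{v,w\}}|L_{vw}(h)|\Big)^2\lesssim K^6d\sum_{(v,w)}R_{vw}(h).\tag{14}$$

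It remains to certify $\sum R_{vw}(h)\lesssim K^{12}d/n$. There are $\tilde O(1)$ choices for the depths $j,k,l$ of $u=v\vee w$, $v$ and $w$, and for the side of $v$. Fix one choice, with $v$ on the left, say.

Let the active tests be $s=(u,z_u(x),v,x_{V_v})$, and let $Q_s$ be the sum of $R_{vw}$ over the depth-$l$ nodes $w$ in the right subtree of $u$. There are $|\mathcal I|\lesssim K^{12}d$ tests. As in (3), choose a distribution $\rho$ on $S$ whose activation probabilities satisfy $\sum_{s\in\mathcal I(x)}1/\mu_s\le|\mathcal I|$ for all $x\in S$. By Lemma B.4, it suffices to construct a tester with $\nu_s=1/(n\mu_s)$.

**Drawing a sketch:** Let $f'$ be the input to the tester, and now write $h=f-f'$. Draw $y_{u,z}\sim\pi_{u,z}$ for each $(u,z)$, and draw a fair sign $\sigma_w$ for each $w$, all independently. For $s=(u,z,v,\omega)$, put

$$Z_s=\sum_w\sigma_w\,\psi_v(\omega)^{\mathsf T}h\,\psi_w(y_{u,z}),$$

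where $w$ ranges over the nodes that appear in $Q_s$. Then $\mathbb EZ_s^2=Q_s(h)$.

**Measuring a frozen sketch:** Draw $x\sim\rho$. Splice $y_{u,z_u(x)}$ into the right subtree of each depth-$j$ node $u$, obtaining $x'\in S^+$. Draw fresh signs $\tau_u$ and $\tau_v$. Build $U$ as in the pair case of Lemma C.1, except that a right-hand node $w<u$ of depth $l$ is included exactly when $\sigma_w\tau_u=1$. Query $(x')^U$, and let $Y$ be the observation minus $f'((x')^U)$.

By (4), for every active $s$ the coefficient of $\tau_u\tau_v$ in $h((x')^U)$ is $Z_s/4$. Since $|h|\le2$, this implies $|Z_s|\le8$. It also shows that

$$4\tau_u\tau_vY\,\mathbf 1[s\in\mathcal I(x)]/\mu_s$$

is unbiased for $Z_s$, with second moment at most $80/\mu_s$. For any $J\le n$, medians of means from $\tilde O(n/J)$ queries therefore give estimates with

$$|\hat Z_s-Z_s|\le\sqrt{J\nu_s}\qquad\text{for all }s,\tag{15}$$

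with high probability.

**Combining scales:** For each $J\in\{4,8,\dots,n\}$, draw $J$ independent sketches, measure each to accuracy (15), and compute $J^{-1}\max_{i\le J}\hat Z_{s,i}^2$. Let $Y_{s,J}$ be the median of this statistic over $\tilde O(1)$ repetitions. All of this uses $\tilde O(n)$ queries.

Define $t_s(p)=\max\{t:\Pr(Z_s^2\ge t)\ge p\}$. In one repetition, Markov's inequality gives $J^{-1}\max_iZ_{s,i}^2\le4Q_s(h)$ with probability at least $3/4$. Also $\max_iZ_{s,i}^2\ge t_s(2/J)$ with probability at least $1-e^{-2}>3/4$. Together with (15), we get with high probability, for all $s$ and $J$,

$$Y_{s,J}\le8Q_s(h)+2\nu_s,\qquad t_s(2/J)/J\le2Y_{s,J}+2\nu_s.$$

The function $t_s$ is nonincreasing and at most $64$, and the intervals $[2/J,4/J]$ cover $[2/n,1]$. Hence

$$Q_s(h)=\int_0^1t_s(p)\,dp\le\frac{128}n+\sum_J\frac{2t_s(2/J)}J\le q_s:=\frac{128}n+4\sum_J(Y_{s,J}+\nu_s).$$

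Since $\nu_s\ge1/n$, we also have $q_s\lesssim Q_s(h)+\nu_s$. This is the required tester.

Returning to differences $h$ of surviving candidates, the right side of (14) is now certified to be $\lesssim K^{18}d^2/n$. By (4), $h(x)^2\lesssim K^{18}d^2/n$ for all $x\in S$. This completes the proof of Theorem 4.4. ∎
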